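# On the Limits of Non-Associative Attention: Tight Composition Bounds for One Entmax Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does an attention layer gain if its softmax is replaced by a rule that cannot be evaluated piece by piece? Peng, Narayanan and Papadimitriou showed that a softmax layer needs size $\Omega(n\log n)$ to compose two functions on $n$ points, and proposed a non-associative softmax as a possible remedy. We analyze this remedy for the $\alpha$-entmax family, which contains softmax ($\alpha=1$) and sparsemax ($\alpha=2$). At logarithmic precision, their bound extends to every $\alpha<1$ up to logarithmic factors, and it fails for every $\alpha>1$. For $\alpha>1$ we prove a new lower bound and match it in two regimes. On prompts of linear length, composing three random functions takes $\tilde\Theta(\sqrt n)$ heads. If facts may be repeated, the shortest prompt on which a small layer composes $K$ functions in $T<K$ generation steps has length $n^{\lceil K/T\rceil-1\pm o(1)}$.

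## 1 Introduction

Suppose a prompt lists the author of each of $n$ books and the birthplace of each of $n$ authors, and then asks where the author of one book was born. Peng, Narayanan and Papadimitriou [PNP24], building on the communication method of [SHT23], proved that a softmax layer with $H$ heads, dimension $d$ and precision $p$ cannot answer such questions unless $H(d+1)p\ge n\log n$. The reason is that a softmax head is a ratio of two sums. The entire table of birthplaces reaches the output through $d+1$ numbers, which are fixed before the relevant author is known. Repeating the table does not help. Their paper ends by asking for an attention layer that escapes its arguments, and one suggestion is to make the softmax computation non-associative.

Later work extended the negative results to infinite precision [KUJ+25] and to multi-layer decoders [CPW24]. For one layer of hard attention, $K$-fold composition takes exactly $K$ steps of chain of thought (CoT) [BKS25]. The remedies closest to our subject introduce higher-order scores, in which prompt tokens are also compared with one another on behalf of a query. Strassen attention composes two functions in one layer [KUJ+25] but needs $n^{1-o(1)}$ heads for three, and suitable poly-attention mechanisms compose any fixed number [CPA26].

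Here we keep the ordinary query–key scores and change only their normalization. Sparsemax [MA16] and its generalization $\alpha$-entmax [PNM19] are already used in Transformers [CNM19]. For $\alpha>1$ they discard the tokens that score below a threshold, and the threshold depends on all the tokens. To our knowledge, no composition bounds for these layers have been published.

The table shows how many heads are needed on prompts of length $O(n)$, without CoT, when $d$ and $p$ are polylogarithmic. As in [PNP24], success is measured on random functions.

| | two functions | three functions | $K\ge4$ functions |
|---|---|---|---|
| softmax [PNP24] | $\tilde\Omega(n)$ | $\tilde\Omega(n)$ | $\tilde\Omega(n)$ |
| $\alpha<1$ | $\tilde\Omega(n)$ | $\tilde\Omega(n)$ | $\tilde\Omega(n)$ |
| $\alpha>1$ | $O(1)$ | $\tilde\Theta(\sqrt n)$ | $\tilde\Omega(n^{1-1/(K-1)})$ |

The gain for $\alpha>1$ comes from using the threshold as an address. Give the birthplace facts evenly spaced scores. The one book fact selected by the query takes just enough weight to put the threshold at its author's position. A finite difference across a few heads then isolates the value stored there.

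Our main lower bound (Theorem 1) limits every use of this freedom. Players who share a random prompt of length $N$ can evaluate an entmax head in $r$ rounds with about $N^{1/r}+d$ words. We then show that the bound is tight for three functions, for all prompt lengths from linear to quadratic (Theorem 2). It is also tight for small layers, for every fixed number of functions and CoT steps (Theorem 3). In particular, with each fact stated once, a small layer with $\alpha>1$ needs exactly $\lceil K/2\rceil$ steps.

Several ingredients are borrowed. Lemma 1 is the pointer chasing argument of Nisan and Wigderson [NW93], and Lemma 2 is a multipole expansion [GR87]. Our search for the threshold resembles multi-pass selection [MP80]. Encoding a pointer path by nested intervals is familiar from lower bounds for quantiles [GM07]. Unlike a quantile, however, an entmax threshold reacts to the exact score of every token above it, and our construction has to cancel this interference.

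## 2 Preliminary definitions

**Entmax layer.** Fix $\alpha\ne1$ and let $\beta=1/(\alpha-1)$. A head maps the last token linearly to a query in $\mathbb R^d$. It maps every token $j$ linearly to a key and a value $v_j$, both in $\mathbb R^d$. The score $s_j$ is the inner product of the query with key $j$. Put

$$
\omega_j(t)=\begin{cases}(s_j-t)_+^{\beta}&\text{if }\alpha>1,\\ (t-s_j)^{\beta}&\text{if }\alpha<1\text{ and }t>\max_i s_i,\end{cases}
$$

$$
M(t)=\sum_j\omega_j(t),\qquad Y(t)=\sum_j\omega_j(t)\,v_j .
$$

We call $M$ the *mass*. The *threshold* $\tau$ is the unique solution of $M(\tau)=1$, and the head outputs $Y(\tau)$. This is $\alpha$-entmax with the factor $|\alpha-1|$ absorbed into the scores. All the differences $\omega_j(t)-\omega_j(\tau)$ have the same sign, so

$$
\|Y(t)-Y(\tau)\|_\infty\le |M(t)-1|\cdot\max_j\|v_j\|_\infty. \tag{1}
$$

A layer has $H$ heads and an arbitrary combining function $\Phi$. In one *step*, $\Phi$ maps the last token and the $H$ outputs to a new token, which is appended. The answer is read from the token generated in step $T$. Thus $T=1$ means no CoT.

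**Function composition.** The input consists of $f_1,\dots,f_K:[n]\to[n]$ and $x\in[n]$. With $x_0=x$ and $x_i=f_i(x_{i-1})$, the answer is $x_K$. A *fact* is a triple $(i,u,f_i(u))$.

The prompt has $N$ fact tokens, followed by a token encoding $x$. Each of the $N$ positions is assigned in advance to a pair $(i,u)$, and every pair occurs. The embedding at a position is an arbitrary function of that position and its fact. The lower bounds hold for every assignment. The constructions use $c$ *copies* of the list of facts, so that $N=cKn$. Probabilities refer to independent, uniform $f_1,\dots,f_K,x$.

**Precision.** Coordinates of queries, keys and values are multiples of $2^{-p}$ in $[-2^p,2^p]$. Each head's output is delivered with error at most $2^{-p}$ per coordinate. The layer *succeeds* on an input if its answer is right however these errors are chosen. Increasing $p$ if necessary, we assume $p\ge\max\{2,\log(NHd)\}$. Scores are then multiples of $2^{-2p}$ in $[-2^{3p},2^{3p}]$.

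**Notation.** We write $I(\cdot\,;\cdot)$ for mutual information in bits, and $\log$ has base two. The parameters $\alpha,K,T$ are fixed, implicit constants may depend on them, and $n$ is sufficiently large.

## 3 The Impossibility of Long Compositions

Our lower bound is the following.

**Theorem 1.** *Consider an $\alpha$-entmax layer that is run for $T$ steps to compose $K$ functions.*

*(a) If $\alpha>1$ and $r$ is a positive integer with $rT<K$, its success probability is*
$$O\left(\sqrt{H\,(N^{1/r}p+dp^3)/n}\right).$$

*(b) If $\alpha<1$ and $T<K$, its success probability is $O\big(\sqrt{Hdp^3/n}\big)$.*

We use a communication game with $K$ players. Player $i$ holds $f_i$, and $x$ is public. In each round all players simultaneously write messages of prescribed lengths on a board. A message may depend on its writer's function and on earlier rounds. The answer must be a function of the board.

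**Lemma 1.** *With at most $K-1$ rounds and at most $B$ bits per player, the answer equals $x_K$ with probability at most $1/n+K\sqrt{B/n}$.*

*Proof.* Fix $x$ and pad the protocol to $K-1$ rounds. Let player $i$ also announce $x_i$ in round $i$, and let $Z_i$ be the resulting board after round $i$. Each message depends on one function and on earlier messages. Hence the functions remain independent conditioned on any initial part of the board, whatever order we choose within a round.

Let $\delta_i$ be the expected total variation distance from uniform of $x_{i+1}$ given $Z_i$. Then $\delta_0=0$. For $1\le i<K$, let $W$ consist of $Z_{i-1}$ and the message of player $i+1$ in round $i$. Conditional independence gives three facts:

- The law of $f_{i+1}$ given $Z_i$ is its law given $W$.
- The law of $x_i$ given $W$ is its law given $Z_{i-1}$.
- $I(f_{i+1};W)\le B$. In the chain rule, only the messages of player $i+1$ contribute, and that player has not yet announced a pointer.

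Let $e(W,u)\in[0,1]$ be the distance from uniform of $f_{i+1}(u)$ given $W$. By the first two facts, followed by the inequalities of Pinsker and Jensen,

$$
\delta_i=\mathbb E\,e(W,x_i)\le\delta_{i-1}+\frac1n\sum_u\mathbb E\,e(W,u)
\le\delta_{i-1}+\Big(\frac1n\sum_u I(f_{i+1}(u);W)\Big)^{1/2}.
$$

The entries of $f_{i+1}$ are independent, so the last sum is at most $I(f_{i+1};W)\le B$. Thus $\delta_{K-1}\le K\sqrt{B/n}$. Any function of $Z_{K-1}$ equals $x_K$ with probability at most $1/n+\delta_{K-1}$. ∎

Tokens that all lie on one side of the threshold do have a short summary, even if the threshold is unknown. Put $\eta=2^{-4p}$.

**Lemma 2.** *Suppose we are given at most $2^p$ pairs $(a_j,b_j)$. Each $a_j\in[0,2^{4p}]$ is a multiple of $2^{-2p}$, and each $b_j\in[-2^p,2^p]^{d+1}$ has coordinates that are multiples of $2^{-p}$. There is a message of $O(dp^3)$ bits from which, for every $z>0$, one can compute $\sum_j(a_j+z)^\beta b_j$ with error at most $\eta\sum_j(a_j+z)^\beta$ per coordinate. For $\beta>0$ this also holds at $z=0$.*

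*Proof.* For the indices with $a_j=0$, send $\sum b_j$ exactly. Divide the others into $O(p)$ classes of the form $a_j\in[2^e,2^{e+1})$. In a nonempty class put $\bar a=3\cdot2^{e-1}$ and $\xi_j=(a_j-\bar a)/\bar a$, so that $|\xi_j|\le1/3$. Then

$$
(a_j+z)^\beta=(\bar a+z)^\beta\sum_{\ell\ge0}\binom\beta\ell\Big(\frac{\bar a}{\bar a+z}\Big)^{\ell}\xi_j^{\,\ell}.
$$

Send the moments $\sum_j\xi_j^{\,\ell}b_j$ of the class for $\ell<P$, each to accuracy $4^{-P}$.

We have $|\binom\beta\ell|=O(2^\ell)$, and $(\bar a+z)^\beta=O((a_j+z)^\beta)$ for each member $j$ of the class. Truncation and rounding therefore cause error $O(2^p(2/3)^P)$ times the class's sum of $(a_j+z)^\beta$. A suitable $P=O(p)$ makes this factor at most $\eta$. Each class sends $O(dp)$ numbers of $O(p)$ bits. ∎

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-1/n$, depending only on the functions, on which the following holds. Whenever the tokens generated so far are public, the players can make the output of any head public, to within $2^{-p}$,*

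*(a) in $r$ rounds with $O(N^{1/r}p+dp^3)$ bits per player, if $\alpha>1$ and $r\ge1$ is fixed;*

*(b) in one round with $O(dp^3)$ bits per player, if $\alpha<1$.*

*Proof.* The query is public, and so are the contributions of all tokens other than fact tokens. It suffices to make public an interval $J$ and functions $\tilde M,\tilde Y$ on $J$ such that

$$
\begin{aligned}
&|\tilde M(t)-M(t)|,\ \|\tilde Y(t)-Y(t)\|_\infty\le\eta M(t)&&\text{for all }t\in J,\\
&|M(t)-1|\le\eta&&\text{for some }t\in J.
\end{aligned}\tag{2}
$$

Indeed, some $t\in J$ then has $|\tilde M(t)-1|\le3\eta$. Choose one by a fixed rule. It satisfies $M(t)\le2$, and hence $|M(t)-1|\le5\eta$. By (1),
$$\|\tilde Y(t)-Y(\tau)\|_\infty\le2\eta+5\eta2^p\le2^{-p}.$$

For (b), each player writes her largest score $s^*$ and the message of Lemma 2 for her tokens, with $a_j=s^*-s_j$ and $b_j=(v_j,1)$. Taking $z=t-s^*$ gives (2) on $J=(\max_j s_j,\infty)$, for every input.

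For (a) we proceed in three stages.

*A public grid.* Fix a head and a query vector. For $S\subseteq\mathbb R$, let $\mu(S)$ be the expected number of fact tokens with score in $S$, when the functions are uniform. Define

$$
g_0=-2^{3p}-1,\qquad g_e=\min\{t:\mu((-\infty,t])\ge e\}\ \ (1\le e\le N),\qquad g_{N+1}=2^{3p}.
$$

Grid points may coincide. For all $a<b$, the open interval $(g_a,g_b)$ has $\mu$-measure at most $b-a$.

Let $X$ count the *facts* that have a token with score in $(g_a,g_b)$. Tokens of the same fact are dependent, but $X$ is a sum of independent indicators, with mean at most $b-a$. So $\mathbb E\,2^X\le \exp(b-a)$, and

$$\Pr[X>2(b-a)+8dp]\le2^{-8dp}.$$

There are at most $H(2^{2p+1}+1)^d(N+2)^2\le2^{7dp}$ choices of head, query vector, $a$ and $b$. Let $\mathcal E$ be the event that $X\le2(b-a)+8dp$ for all of them. It fails with probability at most $2^{-dp}\le1/n$. Since $\mathcal E$ covers all query vectors, it also covers those produced adaptively by CoT.

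*The first $r-1$ rounds.* Let $m=\lceil(N+1)^{1/r}\rceil$. The players maintain indices $a<b$ with

$$M(g_a)\ge1-\eta,\qquad M(g_b)\le1+\eta, \tag{3}$$

starting from $a=0$ and $b=N+1$. In each round they divide $[a,b]$ at integers into at most $m$ pieces of length at most $\lceil(b-a)/m\rceil$. For every division point $e$, each player writes her contribution to $M(g_e)$ to accuracy $\eta/K$. This takes $O(mp)$ bits.

Call $a$ high and $b$ low. Call an interior division point high if its estimated mass is at least $1$, and low otherwise. Some high point is immediately followed by a low one, and the first such pair becomes the new $(a,b)$. This preserves (3). After $r-1$ rounds, $b-a\le m$.

*The last round.* Let $J=[g_a,g_b]$. There are three kinds of fact tokens.

- Tokens with $s_j\le g_a$ have weight zero throughout $J$.
- For tokens with $g_a<s_j<g_b$, the players write out the underlying facts. On $\mathcal E$ there are at most $2m+8dp$ such facts, which take $O((m+dp)\log n)$ bits. A player with more than this number aborts.
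- For her tokens with $s_j\ge g_b$, each player writes the message of Lemma 2, with $a_j=s_j-g_b$ and $b_j=(v_j,1)$.

Taking $z=g_b-t$ gives the first line of (2). The second line follows from (3) and the continuity of $M$. ∎

*Proof of Theorem 1.* For each of the $T$ steps, the players apply Lemma 3 to all heads in parallel and then apply $\Phi$ publicly. In case (a) this takes $rT\le K-1$ rounds and $O(H(N^{1/r}p+dp^3))$ bits per player. In case (b) it takes $T\le K-1$ rounds and $O(Hdp^3)$ bits per player.

On $\mathcal E$, the result is a run of the layer with admissible errors, so it yields $x_K$ whenever the layer succeeds. Lemma 1 and $\Pr[\neg\mathcal E]\le1/n$ give both bounds. ∎

**Remark 1.** Suppose $\beta$ is a positive integer, as for sparsemax and $1.5$-entmax. Then the masses at grid points can be sent exactly, and the exact sums $\sum_j a_j^\ell b_j$ for $0\le\ell\le\beta$ can replace Lemma 2. Part (a) therefore holds even if $\Phi$ receives the exact real outputs.

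## 4 Composition by Thresholding

From now on $\alpha>1$ and $\phi(t)=t_+^\beta$.

**Theorem 2.** *Fix $\alpha>1$ and $\varepsilon\in(0,1)$, and let $T=1$.*

*(a) With one copy of the facts, a layer with $\lceil\beta\rceil+2$ heads, $d=3$ and $p=O(\log n)$ composes two functions on every input.*

*(b) There is a constant $c_0=c_0(\alpha)$, equal to $2$ for sparsemax, with the following property. With $c$ copies, where $c_0\le c\le n$, a layer with $O(\sqrt{n/c}\,/\varepsilon)$ heads, $d=3$ and $p=O(\log n)$ composes three functions with probability at least $1-\varepsilon$.*

*(c) Every layer that composes three functions from $c$ copies with probability $\Omega(1)$ has $H=\Omega(\sqrt{n/c}\,/p)$ or $Hdp^3=\Omega(n)$.*

The constructions steer the threshold down a tree. A *lookup tree* of depth $L\ge1$ has all its leaves at depth $L$. It carries the following labels, which define a walk from the root.

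- The root has a map $\pi$ from $[n]$ to its children. The walk moves to $\pi(f_1(x))$.
- A node $w$ at depth $\ell$, where $1\le\ell<L$, has a nonempty set $A_w\subseteq[n]$ and a partial map $\pi_w$ from $[n]$ to its children. Call $u\in A_w$ *active* if $\pi_w(f_{\ell+1}(u))$ is defined. If exactly one $u$ is active, the walk moves to that child. Otherwise the walk is *stuck*.
- A leaf $w$ has a label $u_w\in[n]$. A walk that reaches $w$ *returns* $f_{L+1}(u_w)$.

A prompt *supports the tree with multiplicity $k$* if we can reserve, disjointly:

- one token for each fact about $f_1$;
- $k$ tokens stating $f_{\ell+1}(u)$, for each node $w$ at depth $1\le \ell<L$ and each $u\in A_w$;
- one token stating $f_{L+1}(u_w)$, for each leaf $w$.

**Lemma 4.** *For fixed $\alpha>1$ and $L$, there is a constant $k\ge2$ with the following property. If the prompt supports a lookup tree of depth $L$ with multiplicity $k$, then there are $\lceil\beta\rceil+2$ heads, with $d=3$ and $p=O(\log N)$, and a fixed linear combination of their outputs that is within $1/3$ of the returned value whenever the walk is not stuck. For integer $\beta$ one may take $k=\beta+1$.*

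*Proof.* We first choose real scores and round them at the end. Let $\kappa=\min\{1,\beta\}$, so that

$$|\phi(a)-\phi(b)|=O(|a-b|^\kappa)\qquad(a,b\le2). \tag{4}$$

*Positions.* Put $\rho_0=1$. For $\ell=1,\dots,L$, define $\Delta_\ell$ and $\rho_\ell$ by

$$(N\Delta_\ell)^\kappa=\rho_{\ell-1}^{\,\beta}/N^2,\qquad \rho_\ell=\Delta_\ell/N^3.$$

These are powers of $N$ whose exponents depend only on $\beta$ and $\ell$, and $N\Delta_\ell\le\rho_{\ell-1}/N^2$.

The root has position $0$. If a node at depth $\ell-1$ has position $t$, its $e$-th child has position $t+e\Delta_\ell$. Here $1\le e\le N$, because each leaf has its own token. Write $t_w$ for the position of $w$. The descendants of a node $w$ at depth $\ell<L$ lie in $[t_w,t_w+2N\Delta_{\ell+1}]$. Consequently, distinct nodes at depth $\ell$ are at least $\Delta_\ell$ apart.

*A gadget.* We need a group of tokens that can change the mass near its own position while leaving it almost unchanged elsewhere. We use the projection of a rotating regular $k$-gon, for an integer $k>\max\{1,\beta\}$ chosen below. Put

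$$z_e(\theta)=\cos(\theta+2\pi e/k)-\cos(\pi/k)\quad(0\le e<k),\qquad G(\theta)=\sum_e\phi(z_e(\theta)).$$

Then $G(0)>0$ and $G(\pi/k)=0$. Choose a *rest angle* $\theta_0$ with $G(\theta_0)=G(0)/2$.

A *gadget* at a node $w$ of depth $\ell$ consists of $k$ tokens with scores $t_w+\rho_\ell z_e(\theta)$. Its mass at $t_w$ is $\rho_\ell^{\,\beta}G(\theta)$. We claim that

$$\text{changing }\theta\text{ changes the gadget's mass at }t\text{ by }O(N^{-3k})\quad\text{if }|t-t_w|\ge\Delta_\ell/2. \tag{5}$$

For $t>t_w$ that mass is zero. For $t<t_w$, expand $\phi$ about $t_w-t$ to degree $k-1$. The remainder is $O(\rho_\ell^{\,k}\Delta_\ell^{\beta-k})=O(N^{-3k})$. The Taylor polynomial, summed over the $k$ tokens, is a trigonometric polynomial in $\theta$ of degree less than $k$. It has period $2\pi/k$, so it is constant. This proves (5). If $\beta$ is an integer and $k=\beta+1$, the remainder vanishes.

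*Scores and values.* Let $R=\lceil\beta\rceil+1$. Head $h\in\{0,\dots,R\}$ is defined as follows.

- The token of a leaf $w$ has score $t_w+(1-h)\rho_L$ and value $f_{L+1}(u_w)$. All other tokens have value $0$.
- The $k$ tokens reserved for $(w,u)$ form a gadget at $w$. Its angle is $\theta_{w'}$ if $u$ is active and points to the child $w'$, and $\theta_0$ otherwise.
- The token reserved for $f_1(u)$ has score $\sigma_{\pi(f_1(u))}-2(u-x)^2$. We call the one with $u=x$ the *selector*.
- All remaining tokens, including the last token and any generated ones, have score $-1$.

The constants $\theta_{w'}$ and $\sigma_w\le3/2$ are chosen next, separately for each head. At $t\ge0$, only the leaves, the gadgets and the selector contribute to the mass.

*Calibration.* For a node $w$ with path $w_1,\dots,w_\ell=w$ below the root, let $M_w$ be the mass in the following configuration. The selector has score $\sigma_{w_1}$. For each $i<\ell$, one gadget at $w_i$ has angle $\theta_{w_{i+1}}$. All other gadgets are at rest. The function $M_w$ depends neither on the input nor on which gadget at $w_i$ is turned. We arrange, by induction on depth, that

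$$M_w(t_w)=1. \tag{6}$$

All leaf and gadget scores are at most $3N\Delta_1$, so their total mass at any $t\ge0$ is $O(1/N)$. For $w$ at depth one, a suitable $\sigma_w\in[t_w,t_w+1]$ supplies the missing mass.

Suppose (6) holds for $w$ at depth $\ell<L$, and let $w'$ be a child of $w$. Turning one gadget at $w$ to angle $\theta$ makes the mass at $t_w$ equal to $1+\rho_\ell^{\,\beta}(G(\theta)-G(0)/2)$. Since $|t_{w'}-t_w|\le N\Delta_{\ell+1}$, (4) shows that the mass at $t_{w'}$ is

$$1+\rho_\ell^{\,\beta}\big(G(\theta)-G(0)/2+O(1/N)\big).$$

For large $N$, this is above $1$ at $\theta=0$ and below $1$ at $\theta=\pi/k$. By continuity, some angle $\theta_{w'}$ gives (6) for $w'$.

*Reading the leaf.* Suppose the walk reaches the leaf $w$. The actual configuration differs from that of $M_w$ only in gadgets at nodes off the path. Such a node at depth $\ell$ is at least $\Delta_\ell/2$ away from $t_w$. By (5) and (6), $|M(t_w)-1|=O(N^{1-3k})$. Values are at most $N$, so by (1) the output of head $h$ is within $O(N^{2-3k})$ of

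$$Y_h=\sum_{\text{leaves }w'}\phi\big(t_{w'}-t_w+(1-h)\rho_L\big)\,f_{L+1}(u_{w'}).$$

Consider the combination

$$\rho_L^{-\beta}\sum_{h=0}^R(-1)^h\binom Rh Y_h. \tag{7}$$

The coefficient of the leaf $w$ is $1$, since only $h=0$ contributes. A leaf with $t_{w'}<t_w$ has coefficient $0$. For a leaf with $t_{w'}>t_w$, the coefficient is $\rho_L^{-\beta}$ times an $R$-th difference of $\phi$, with step $\rho_L$ and all arguments at least $\Delta_L/2$. By the mean value theorem it is $O((\rho_L/\Delta_L)^{R-\beta})=O(N^{-3})$. Hence (7) equals $f_{L+1}(u_w)+O(1/N)$.

The scale $\rho_L$ does not depend on $k$, so we can choose a constant $k$ with $\rho_L^{-\beta}N^{2-3k}\le1/N$. Replacing each $Y_h$ by the actual output then changes (7) by $O(1/N)$. For integer $\beta$ and $k=\beta+1$, it does not change (7) at all.

*Realization.* Use the query $(1,x,x^2)$. The key $(s,0,0)$ gives score $s$, and the key $(\sigma-2u^2,4u,-2)$ gives score $\sigma-2(u-x)^2$. The keys and values of a fact token depend only on its position and its fact. The embedding stores them, and each head selects its own coordinates.

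Round the keys to multiples of $2^{-p}$. By (4), this changes $M(t_w)$ and $Y(t_w)$ by $O(N2^{-\kappa p})$ and $O(N^22^{-\kappa p})$ respectively. By (1), rounding and the permitted output errors add $O(\rho_L^{-\beta}N^22^{-\kappa p})$ to the error bound for (7). This is $O(1/N)$ for a suitable $p=O(\log N)$. ∎

We will also use the fact that one head evaluates one function. Give one token for each fact $(1,u,f_1(u))$ the score $1-2(u-x)^2$ and the value $f_1(u)$, and give all other tokens the score $-1$. Then $\tau=0$ and the output is $f_1(x)$.

*Proof of Theorem 2.* For (a), take the tree of depth one with a leaf labeled $y$ for each $y\in[n]$, and let $\pi(y)$ be that leaf. Apply Lemma 4 and round to the nearest integer.

For (b), the obvious tree of depth two has $n^2$ leaves. We use $O(b/\varepsilon)$ trees instead, each of which saves a factor of $b$ at *both* levels. Let $c_0$ be the constant $k$ for $L=2$, and put

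$$b=\lceil\sqrt{2n/c}\,\rceil,\qquad m=\lceil2b/\varepsilon\rceil.$$

Partition $[n]$ into $\lceil n/b\rceil$ *blocks* $A_1,A_2,\dots$ of size at most $b$. Partition it also into nonempty *windows* $C_j$, for $j\in\mathbb Z_m$, of size at most $2n/m$.

There is one tree for each $j\in\mathbb Z_m$. Its root has a child for each block, and $\pi(y)$ is the block containing $y$. The node of block $a$ has the set $A_a$ and a leaf labeled $y$ for each $y\in C_{a+j}$. Its partial map sends each $y\in C_{a+j}$ to that leaf and is undefined elsewhere.

In one tree, each fact about $f_2$ needs $k\le c$ tokens. A given $y$ labels leaves only under the blocks in one residue class modulo $m$. So each fact about $f_3$ needs at most $\lceil n/(bm)\rceil\le n/b^2+1\le c$ tokens. Thus the prompt supports each tree. Different trees use different heads and may share tokens.

We add $O(1)$ heads that compute $x_1$ and $x_2$, by the observation above and part (a). The total is $O(m)=O(\sqrt{n/c}\,/\varepsilon)$ heads. The function $\Phi$ finds the $a$ with $x_1\in A_a$ and the $j$ with $x_2\in C_{a+j}$, and outputs the rounded result of tree $j$.

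In that tree the walk enters block $a$, where $x_1$ is active. It returns $f_3(x_2)=x_3$ unless some other $u\in A_a$ has $f_2(u)\in C_{a+j}$. Given $x_1$ and $x_2$, these other values are uniform. The failure probability is therefore at most $b\cdot2/m\le\varepsilon$.

Part (c) is Theorem 1(a) with $K=3$, $T=1$, $r=2$ and $N=3cn$. ∎

**Remark 2.** Dimension is a poor substitute for heads. Take sparsemax, two copies of the facts and logarithmic precision. Then $O(\sqrt n)$ heads of dimension three compose three functions. With $o(\sqrt n/\log n)$ heads, the total width $Hd$ must be $\tilde\Omega(n)$.

### Chain of Thought

For small layers, we can determine the whole tradeoff between the number of functions, the number of steps and the length of the prompt.

**Theorem 3.** *Fix $\alpha>1$ and $1\le T<K$, and let $r=\lceil K/T\rceil-1$.*

*(a) With $n^{r-1}$ copies of the facts, so that $N=Kn^r$, a layer with $O(1)$ heads, $d=3$ and $p=O(\log n)$ composes $K$ functions in $T$ steps on every input.*

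*(b) If a layer with $Hdp=n^{o(1)}$ composes $K$ functions in $T$ steps with probability $\Omega(1)$, then $N\ge n^{r-o(1)}$.*

*Proof.* Since $rT<K$, Theorem 1(a) gives $HN^{1/r}p=\Omega(n)$ under the hypotheses of (b). This proves (b).

For (a), consider the complete $n$-ary tree of depth $L$, where $1\le L\le r$. Its nodes are sequences $(y_1,\dots,y_\ell)$. Such a node has the set $\{y_\ell\}$ if it is internal, and the label $y_\ell$ if it is a leaf. Every map, including the root's, sends $y$ to the child obtained by appending $y$. The walk is never stuck and returns $x_{L+1}$.

A fact about $f_{\ell+1}$ needs $kn^{\ell-1}$ tokens if $1\le\ell<L$, and $n^{L-1}$ tokens if $\ell=L$. For $n\ge k$, the tree is therefore supported by $n^{r-1}$ copies. By Lemma 4 and the observation following it, $O(1)$ heads compose any run of at most $r+1$ consecutive functions.

Divide the $K$ functions into $T$ nonempty runs of length at most $r+1$, and give each run its own heads. The last token stores the step number and the current pointer $y$, and supplies the query $(1,y,y^2)$. In step $i$, the function $\Phi$ reads the heads of run $i$, rounds the result, and writes the new pointer and step number. The final pointer is $x_K$. ∎

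With one copy of the facts we have $N=Kn$. By Theorem 3, a small layer can then succeed exactly when $\lceil K/T\rceil\le2$, that is, when $T\ge\lceil K/2\rceil$.

## 5 Discussion

Within the entmax family, softmax sits exactly at the boundary of the composition theorem of [PNP24]. Beyond that boundary, a non-associative normalization helps by a measurable amount. A small layer follows two pointers per step. A third pointer costs about $\sqrt n$ heads, or a factor of $n$ in prompt length, or any combination with $H^2N\approx n^2$. For a small layer, each further pointer costs another factor of $n$ in prompt length.

These results have limits. They concern one layer, and they say nothing about what training will find. The constructions use tailored embeddings and polynomially small gaps between scores, and the constant in $p=O(\log n)$ depends on $\alpha$ and $K$. We have also addressed only the communication part of the challenge in [PNP24], and make no claim to escape their logarithmic space argument.

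Two questions remain at linear prompt length. The first is whether $\tilde O(\sqrt n)$ heads compose three functions on every input, or from a single copy of the facts. The second concerns $K\ge4$, where Theorem 1 gives $\tilde\Omega(n^{1-1/(K-1)})$ heads and we know no construction with $n^{1-\Omega(1)}$. We suspect, but have not proved, that four functions already require $n^{1-o(1)}$ heads.

## References

[BKS25] P. Barceló, A. Kozachinskiy, T. Steifer. Ehrenfeucht–Haussler rank and chain of thought. arXiv:2501.12997.

[CNM19] G. Correia, V. Niculae, A. Martins. Adaptively sparse Transformers. EMNLP 2019.

[CPA26] S. Chakrabarti, T. Pitassi, J. Alman. Poly-attention: a general scheme for higher-order self-attention. arXiv:2602.02422.

[CPW24] L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.

[GM07] S. Guha, A. McGregor. Lower bounds for quantile estimation in random-order and multi-pass streaming. ICALP 2007.

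[GR87] L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.* 73, 1987.

[KUJ+25] A. Kozachinskiy, F. Urrutia, H. Jimenez, T. Steifer, G. Pizarro, M. Fuentes, F. Meza, C. B. Calderon, C. Rojas. Strassen attention, split VC dimension and compositionality in Transformers. arXiv:2501.19215.

[MA16] A. Martins, R. Astudillo. From softmax to sparsemax: a sparse model of attention and multi-label classification. ICML 2016.

[MP80] J. I. Munro, M. S. Paterson. Selection and sorting with limited storage. *Theoret. Comput. Sci.* 12, 1980.

[NW93] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 1993.

[PNM19] B. Peters, V. Niculae, A. Martins. Sparse sequence-to-sequence models. ACL 2019.

[PNP24] B. Peng, S. Narayanan, C. Papadimitriou. On limitations of the Transformer architecture. arXiv:2402.08164.

[SHT23] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of Transformers. NeurIPS 2023.
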